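# Maxmin Control with Unbounded Payoffs: Necessary and Sufficient Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider discounted maxmin control on Borel spaces, with compact action sets for the controller, weakly continuous transitions and upper semicontinuous payoffs bounded above by a multiple of a weight function. Jaśkiewicz and Nowak solved this problem under a drift inequality imposed on all actions of both players. We replace it by two weaker conditions. First, an equivalent weight satisfies the inequality for one reply to each action of the controller. Second, under every pair of stationary strategies, bounded stopping times can make the expected discounted weight arbitrarily small. We retain their continuity assumptions, in a weaker form, and bar the opponent from conceding infinite expected discounted gains. The two conditions then hold if and only if, for every such payoff, the maxmin value solves the optimality equation, is its greatest subsolution in the weighted class, and has only optimal maximizers. If the controller's action sets vary continuously and one of his stationary strategies satisfies the second condition, both are necessary even for the original conclusion of Jaśkiewicz and Nowak. We also treat unbounded penalties, such as relative entropy, and games with simultaneous moves.

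**Keywords** Zero-sum stochastic games · Robust control · Unbounded payoffs · Drift conditions · Relative entropy

## 1 Introduction

This paper concerns the growth conditions under which a discounted maxmin control problem can be solved by dynamic programming. In state $x$ the controller chooses an action $a$ and an opponent replies with $b$. The controller receives $u(x,a,b)$, and the next state is drawn from $q(\cdot|x,a,b)$. Unbounded payoffs are usually handled by the weighted norms of Wessels [24], which González-Trejo et al. [13] applied to minimax control. Jaśkiewicz and Nowak [16] showed that a bound on the positive part of $u$ is enough. Besides continuity and compactness, their Theorem 1 requires a weight $\omega\ge1$ and constants $\lambda<1$ and $d$ such that

$$
\beta\int\omega(y)\,q(dy|x,a,b)\le\lambda\omega(x)\quad\text{for all }(x,a,b),\tag{1}
$$

$$
u(x,a,b)\le d\omega(x)\quad\text{for all }(x,a,b),\tag{2}
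$$

where $\beta$ is the discount factor. It asserts that the maxmin value is upper semicontinuous, is bounded above by a multiple of $\omega$ and solves the optimality equation, and that the controller has an optimal stationary strategy.

These inequalities constrain every action of the opponent, including those that greatly favour the controller. They fail for the multiplier preferences of Hansen and Sargent [14], where the opponent may distort the shocks without limit and pays an unbounded penalty for doing so. A separate argument in [16] covers Gaussian mean shifts that are bounded above.

We determine what is needed in place of (1). Condition (S) below asks for the drift inequality, for an equivalent weight, at only one reply to each $(x,a)$. Condition (N) asks that $\inf_\tau E\beta^\tau\omega(x_\tau)=0$ under each pair of stationary strategies, where $\tau$ runs over bounded stopping times. No rate and no uniformity are required, and $\beta^nE\omega(x_n)$ may even tend to infinity (Example 1). Since expected discounted gains can now be infinite, we evaluate such plays as $+\infty$. This convention changes nothing if $u$ is bounded below or if (1) and (2) hold.

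Theorem 1 shows that (S) and (N) yield the conclusion of [16]. It also identifies the value as the greatest subsolution in the weighted class and shows that every maximizer is optimal. Theorem 2 is the converse: if these statements hold for all upper semicontinuous payoffs satisfying (2), then (S) and (N) hold. Suppose in addition that the controller's action sets vary continuously and that one of his stationary strategies has the stopping property. Then (S) and (N) are necessary for the conclusion of [16] itself. Both theorems allow an unbounded penalty, and (N) is then needed only where the expected discounted penalty is finite.

For one player, (1) and (2) have been weakened to tail or uniform integrability conditions; see Schäl [23] and Feinberg et al. [12]. Those conditions are uniform over strategies, and their analogues for pairs of strategies fail in Example 1. Bäuerle and Glauner [2] study robust models with unbounded costs over a finite horizon. Ma et al. [19] and Christensen [8] give sufficient conditions for unbounded risk-sensitive recursions. Peng et al. [21] dispense with contractivity in abstract dynamic programs whose policy operators have unique fixed points. Ashkenazi-Golan et al. [1] prove determinacy for finite action sets and total payoffs unbounded on one side. We know of no earlier necessary and sufficient growth condition for the model of [16].

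Several of our tools are borrowed. The truncation of $u$ from below comes from [16]. The role of transversality in verification goes back to Dubins and Savage [9]; see also Karatzas and Sudderth [18]. Monotone iteration combined with transversality appears in Kamihigashi [17] and Bertsekas [4]. The subharmonic form of (N) resembles Reuter's non-explosion criterion [22]. The converse uses payoffs generated by a potential, as in Ng et al. [20], and a reward for postponement, as in Example 1 of [16].

Section 2 collects auxiliary facts. Sufficiency and necessity are proved in Sects. 3 and 4. Section 5 deals with entropy penalties and Sect. 6 with simultaneous moves.

## 2 Preliminaries

Write $\underline R=[-\infty,\infty)$ and $r^+=\max\{r,0\}$. A Borel space is a non-empty Borel subset of a Polish space. The set $P(Y)$ of probability measures on a Borel space $Y$ carries the weak topology. We abbreviate "upper semicontinuous" to u.s.c. In this section, $X$ and $Y$ are Borel spaces and $\omega:X\to[1,\infty)$ is continuous.

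The first lemma combines Berge's theorem [3], Corollary 1 in [7] and Proposition 10.1 in [23].

**Lemma 1** *Let $x\mapsto\Phi(x)\subset Y$ be u.s.c. with non-empty compact values, and let $\varphi$ be an $\underline R$-valued u.s.c. function on its graph. Then $x\mapsto\max_{y\in\Phi(x)}\varphi(x,y)$ is u.s.c., and a Borel selector of $\Phi$ attains the maximum. If $\underline R$-valued u.s.c. functions $\varphi_n$ decrease to $\varphi$, their maxima over $\Phi(x)$ decrease to that of $\varphi$.*

We need Lusin's theorem for a measure that may be infinite.

**Lemma 2** *Let $\mu$ be a finite Borel measure on $X$, let $\varphi:X\to Y$ be Borel and let $\varepsilon>0$. There is a closed set $C$ such that $\varphi|_C$ is continuous and $\int_{X\setminus C}\omega\,d\mu<\varepsilon$.*

*Proof* The open sets $O_m=\{\omega<m\}$, $m\ge1$, cover $X$. Lusin's theorem gives closed sets $C_m$ such that $\varphi|_{C_m}$ is continuous and $\int_{O_m\setminus C_m}\omega\,d\mu<2^{-m}\varepsilon$. Take $C=X\setminus\bigcup_m(O_m\setminus C_m)$ and note that $C\cap O_m\subset C_m$. □

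**Lemma 3** *Let $\beta\in(0,1)$ and let $\{x_t\}$ be a Markov chain on $X$ whose kernel $P$ satisfies $P\omega<\infty$. Put*

$$
h_\infty(x)=\inf_\tau E_x\big[\beta^\tau\omega(x_\tau)\big],
$$

*where $\tau$ runs over bounded stopping times. Then $h_\infty$ is the greatest Borel function $h$ such that*

$$
0\le h\le\omega\quad\text{and}\quad h\le\beta Ph.\tag{3}
$$

*Proof* Let $h_0=\omega$ and $h_{n+1}=\min\{\omega,\beta Ph_n\}$. By backward induction, $h_n$ is the infimum over $\tau\le n$, so $h_n\downarrow h_\infty$. Since $P\omega<\infty$, dominated convergence shows that $h_\infty$ satisfies (3). By induction, every solution of (3) lies below every $h_n$. □

## 3 Maxmin Control without a Uniform Drift Inequality

The state space $X$ and the action spaces $A$ and $B$ are Borel spaces. The constraint sets $K_A\subset X\times A$ and $K\subset K_A\times B$ are Borel and have non-empty sections $A(x)$ and $B(x,a)$. The law of motion $q$ is a Borel stochastic kernel from $K$ to $X$, and $\beta\in(0,1)$. We write

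$$
Qv(z)=\int_Xv(y)\,q(dy|z),\qquad z=(x,a,b)\in K.
$$

Functions on $X$ or $K_A$ are also regarded as functions on $K$.

Let $\Pi$ and $\Gamma^*$ be the sets of Borel, randomized, history-dependent strategies of the controller and the opponent. The opponent sees $a_t$ before choosing $b_t$. Let $F$ and $G$ be the sets of Borel selectors of $x\mapsto A(x)$ and $(x,a)\mapsto B(x,a)$, identified with stationary strategies. With $z_t=(x_t,a_t,b_t)$, put

$$
I_x^{\pi\gamma}(p)=E_x^{\pi\gamma}\sum_{t=0}^\infty\beta^tp(z_t)
$$

whenever the positive or the negative part of $p$ contributes a finite amount. The standing assumptions are as follows.

(A1) The mapping $x\mapsto A(x)$ is u.s.c. and compact-valued.

(A2) The set $G$ is non-empty.

(A3) $Qv$ is continuous for every bounded continuous $v$.

(A4) The weight $\omega:X\to[1,\infty)$ is continuous and $Q\omega<\infty$. If $(x_n,a_n)\to(x,a)$ in $K_A$ and $b\in B(x,a)$, there are $b_n\in B(x_n,a_n)$ with $b_n\to b$ and $Q\omega(x_n,a_n,b_n)\to Q\omega(x,a,b)$.

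All four hold in the setting of [16], where $B(x,a)$ is lower semicontinuous and $Q\omega$ is finite and continuous.

A *payoff* is an u.s.c. function $u:K\to\underline R$. We also fix an u.s.c. *penalty* $c:K\to[0,\infty)$. The model of Theorem 1 in [16] has $c=0$. A pair $(\pi,\gamma)$ is *admissible at* $x$ if $I_x^{\pi\gamma}(u^++c)<\infty$. Define

$$
J(x,\pi,\gamma)=\begin{cases}I_x^{\pi\gamma}(u)&\text{if }(\pi,\gamma)\text{ is admissible at }x,\\+\infty&\text{otherwise,}\end{cases}
\qquad v_*(x)=\sup_{\pi\in\Pi}\inf_{\gamma\in\Gamma^*}J(x,\pi,\gamma).
$$

A strategy is *optimal* if it attains this supremum for every $x$. When $c=0$, $J$ is the ordinary expected discounted payoff if $u$ is bounded below or if (1) and (2) hold. For $k\ge1$, put

$$
u_k=\max\{u,-k\}+c/k,\qquad J_k(x,\pi,\gamma)=I_x^{\pi\gamma}(u_k).
$$

Then $J_k\downarrow J$. For admissible pairs this is monotone convergence, and for the other pairs every $J_k$ is infinite.

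Let $\underline U_\omega$ be the set of u.s.c. functions $v:X\to\underline R$ bounded above by a multiple of $\omega$. For a payoff $p$ and $v\in\underline U_\omega$, set

$$
T_pv(x)=\sup_{a\in A(x)}\inf_{b\in B(x,a)}(p+\beta Qv)(x,a,b).
$$

We write $T=T_u$ and $T_k=T_{u_k}$. A *subsolution* is a function $v\in\underline U_\omega$ with $v\le Tv$. A *maximizer* of $v$ is an $f\in F$ that attains the supremum in $Tv(x)$ for every $x$.

Our first growth condition involves only an infimum over the opponent's actions.

(S$_u$) There is a non-negative $w\in\underline U_\omega$ such that

$$
\inf_{b\in B(x,a)}(u^++c+\beta Qw)(x,a,b)\le w(x),\qquad(x,a)\in K_A.
$$

We write (S) for this condition when $u=\omega$. Let $\mathcal P$ be the class of payoffs satisfying $u\le d(\omega+c)$ for some $d\ge0$. Condition (S) implies (S$_u$) for every $u\in\mathcal P$, with $(d+1)w$ in place of $w$.

For $c=0$, condition (S) holds exactly when some u.s.c. weight $w$ with $\omega\le w\le M\omega$ satisfies $\inf_b\beta Qw\le\lambda w$, for constants $M$ and $\lambda<1$. Indeed, the function in (S) has this property with $\lambda=1-1/M$. Conversely, such a weight gives (S) after division by $1-\lambda$.

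Call $f\in F$ *bubble-free* if

$$
\inf_\tau E_x^{fg}\big[\beta^\tau\omega(x_\tau)\big]=0\quad\text{for all }g\in G\text{ and }x\in X\text{ with }I_x^{fg}(c)<\infty,\tag{4}
$$

where $\tau$ runs over bounded stopping times. The second growth condition is the following.

(N) Every $f\in F$ is bubble-free.

*Example 1* (Booms of random length) Let $X=\{0\}\cup\{(n,j):1\le j\le n\}$, where $n$ and $j$ are integers. All action sets equal $\{0,1\}$, and $c=0$. From $0$ the process moves to $(n,1)$ with probability $1/(n(n+1))$. From $(n,j)$ it moves to $(n,j+1)$ if $j<n$ and $a=b=1$, and to $0$ otherwise. Put $\omega(0)=1$ and $\omega(n,j)=\beta^{-2j}$.

The reply $b=0$ gives (S) with $w=\omega+1/(\beta(1-\beta))$. If $h$ satisfies (3) for a stationary pair, backward induction on $j$ gives $h(n,j)\le\beta h(0)$. Hence $h(0)\le\beta^2h(0)$ and $h=0$, so (N) holds by Lemma 3. Yet if both players always choose $1$, then

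$$
\beta^tE_0\,\omega(x_t)\ge\beta^{-t}/t\to\infty.
$$

In particular, for the payoff $u=\omega$ no weight whatever satisfies (1) and (2).

Assumptions (A1)–(A4) are in force in the next three lemmas.

**Lemma 4** *For a payoff $p$ and $v\in\underline U_\omega$, the function $T_pv$ is u.s.c., and some $f\in F$ attains the supremum defining it. If payoffs $p_n$ decrease to $p$ and functions $v_n\in\underline U_\omega$ decrease to $v$, then $T_{p_n}v_n\downarrow T_pv$.*

*Proof* Let $v\le M\omega$, and let $z_n=(x_n,a_n,b_n)\to z=(x,a,b)$ be as in (A4). The function $M\omega-v$ is non-negative and lower semicontinuous, so $Q(M\omega-v)$ is lower semicontinuous by (A3). As $Q\omega(z_n)\to Q\omega(z)<\infty$, we get $\limsup_n Qv(z_n)\le Qv(z)$. Since $b$ was arbitrary, $\inf_b(p+\beta Qv)$ is u.s.c. on $K_A$, and Lemma 1 applies.

For the last claim, $p_n+\beta Qv_n\downarrow p+\beta Qv$ by monotone convergence. A decreasing limit commutes with the infimum over $b$. By Lemma 1, it also commutes with the maximum over $a$. □

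By the Jankov–von Neumann theorem [5, Proposition 7.49], every Borel subset of $K$ with non-empty sections over $K_A$ has a universally measurable selector. Part (i) below allows the opponent to use such selectors.

**Lemma 5**

(i) *Fix $x$ and $\pi$. Every pure universally measurable strategy of the opponent induces the same law as some member of $\Gamma^*$. If it is stationary, that member can be taken in $G$.*

(ii) *For all $x$, $k$ and $f\in F$, we have $\inf_{\gamma\in\Gamma^*}J_k(x,f,\gamma)=\inf_{g\in G}J_k(x,f,g)$.*

*Proof* (i) The decision rule of period $t$ agrees with a Borel map outside a Borel set of histories of probability zero. On that set, replace it by a fixed member of $G$. By induction on $t$, the law is unchanged. In the stationary case, make one such modification with respect to the measure $\sum_t2^{-t}\,\mathrm{Law}(x_t,a_t)$.

(ii) Against $f$, the opponent faces a discounted Borel decision problem with the non-negative cost $u_k+k$. For each $\varepsilon>0$, such a problem has an $\varepsilon$-optimal universally measurable pure stationary policy [5, Proposition 9.19]. Now apply (i). □

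**Lemma 6** *Let $f$ be bubble-free, and let $v\in\underline U_\omega$ satisfy $v(x)\le(u+\beta Qv)(x,f(x),b)$ for all $x$ and $b\in B(x,f(x))$. Then $v(x)\le J(x,f,\gamma)$ for all $x$ and $\gamma\in\Gamma^*$.*

*Proof* By Lemma 5(ii) and $J_k\downarrow J$, it suffices to show that $v\le j:=J_k(\cdot,f,g)$ for every $k$ and $g\in G$. Let $P$ be the kernel induced by $(f,g)$, and evaluate $u$ and $u_k$ at the actions of this pair. Then $j$ is Borel, $j\ge-k/(1-\beta)$ and $j=u_k+\beta Pj$. Thus $h=(v-j)^+$ satisfies $h\le M\omega$ for some $M>0$.

If $h(x)>0$, then $v(x)$, $j(x)$, $Pv(x)$ and $Pj(x)$ are all finite. Since $u\le u_k$,

$$
h(x)\le\beta P(v-j)(x)\le\beta Ph(x).
$$

So $h/M$ satisfies (3), and $h\le Mh_\infty$ by Lemma 3. But $j(x)<\infty$ implies $I_x^{fg}(c)<\infty$, and then $h_\infty(x)=0$ by (4). Hence $h=0$. □

The sufficiency part of our result follows.

**Theorem 1** *Assume* (A1)–(A4) *and* (N), *and let $u$ be a payoff satisfying* (S$_u$). *Then:*

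(a) *$v_*\in\underline U_\omega$, $v_*=Tv_*$, and some maximizer of $v_*$ is an optimal stationary strategy;*

(b) *$v_*$ is the greatest subsolution, and every maximizer of $v_*$ is optimal.*

*Moreover, $T^nw\downarrow v_*$ for the function $w$ in* (S$_u$).

*Proof* Since $u_k\le u^++c$, we have $T_kw\le w$. By Lemma 4, the iterates $T_k^nw$ decrease to some $V_k\in\underline U_\omega$ with

$$
V_k=T_kV_k,\qquad-k/(1-\beta)\le V_k\le w.
$$

The functions $V_k$ decrease in $k$. Their limit $V$ belongs to $\underline U_\omega$, and $V=TV$ by Lemma 4 again.

Fix $k$ and $\varepsilon>0$. Choose a universally measurable selector $g$ such that

$$
(u_k+\beta QV_k)(x,a,g(x,a))\le V_k(x)+\varepsilon(1-\beta),\qquad(x,a)\in K_A.
$$

All terms are bounded below, so iteration gives, for every $\pi$ and $n$,

$$
E_x^{\pi g}\sum_{t<n}\beta^tu_k(z_t)+\beta^nE_x^{\pi g}V_k(x_n)\le V_k(x)+\varepsilon.\tag{5}
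$$

Letting $n\to\infty$, we obtain $J(x,\pi,g)\le J_k(x,\pi,g)\le V_k(x)+\varepsilon$. Lemma 5(i) now yields $v_*\le V$.

Let $v$ be any subsolution. It has a maximizer by Lemma 4. For every such maximizer $f$, Lemma 6 gives

$$
v\le\inf_{\gamma\in\Gamma^*}J(\cdot,f,\gamma)\le v_*\le V.
$$

This chain applies in particular to $v=V$, which proves (a) and (b). Finally, $V\le w$ and $Tw\le w$, so $T^nw$ decreases to a fixed point of $T$ lying above $V$. By (b), it equals $V$. □

*Remark 1* If $c=0$ and (1) holds, then (S) holds with $w=\omega/(1-\lambda)$, and (N) holds because $\beta^nE_x\omega(x_n)\le\lambda^n\omega(x)$. So Theorem 1 contains Theorem 1 of [16]. For a given payoff one may also take $c=u^+$. This leaves $J$ as it is for $c=0$, but (4) is then required only where the expected discounted gains are finite.

The choice $c=\omega$ makes (N) automatic. Taking $w=(d+1)\omega/(1-\lambda)$, we obtain the following consequence.

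**Corollary 1** *Assume* (A1)–(A4), *and let $u$ be a payoff. Suppose that for some $\lambda<1$ and $d\ge0$, every $(x,a)\in K_A$ has one reply $b$ satisfying the inequalities in* (1) *and* (2). *Then* (a) *and* (b) *hold in the game in which the opponent must keep $I_x^{\pi\gamma}(u^++\omega)$ finite.*

## 4 Necessity of the Growth Conditions

Like (1), conditions (S) and (N) do not involve the payoff. Our main result shows that they are exactly what the class $\mathcal P$ requires.

**Theorem 2** *Under* (A1)–(A4), *the following are equivalent:*

(i) *conditions* (S) *and* (N) *hold;*

(ii) *statements* (a) *and* (b) *of Theorem* 1 *hold for every $u\in\mathcal P$.*

*Suppose also that $x\mapsto A(x)$ is continuous and that at least one $e\in F$ is bubble-free. Then* (i) *and* (ii) *are equivalent to*

(iii) *statement* (a) *holds for every $u\in\mathcal P$.*

*Under these two additional assumptions, if* (S) *holds and* (N) *fails, there is a real-valued payoff $u\le\omega$ for which no strategy in $\Pi$ is optimal.*

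*Proof* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is trivial. If (a) holds for $u=\omega+c$, then $w=v_*$ satisfies (S). So we assume that (S) holds and (N) fails. We must disprove (ii) and establish the last assertion.

*Step 1: a stabilizing reply.* By (S), there is a universally measurable selector $s$ along which $\omega+c+\beta Qw\le w+1$. Iteration gives a constant $M$ such that

$$
I_x^{\pi s}(\omega+c)\le w(x)+\frac1{1-\beta}\le M\omega(x)\quad\text{for all }x\text{ and }\pi.\tag{6}
$$

*Step 2: a continuous potential.* Choose $f\in F$, $g\in G$ and $\bar x\in X$ that violate (4). Let $P$ be the kernel induced by $(f,g)$, and let $h=h_\infty$ be as in Lemma 3. Then

$$
I_{\bar x}^{fg}(c)<\infty\quad\text{and}\quad\eta:=h(\bar x)>0.
$$

Put $\mu=\sum_t\beta^tP^t(\cdot|\bar x)$. By Lemma 2, there is a closed set $C$ such that $f|_C$ and $h|_C$ are continuous and $\int_{X\setminus C}\omega\,d\mu<\eta/2$. Tietze's theorem, applied to $h/\omega$, gives a continuous function $H$ on $X$ with $0\le H\le\omega$ and $H=h$ on $C$.

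Let $\sigma$ be the first $t$ with $x_t\notin C$. Then

$$
E_{\bar x}^{fg}\big[\beta^\sigma\omega(x_\sigma);\,\sigma<\infty\big]\le\int_{X\setminus C}\omega\,d\mu<\eta/2.\tag{7}
$$

From $0\le h\le\beta Ph$ we get $\eta\le E_{\bar x}^{fg}[\beta^{\sigma\wedge n}h(x_{\sigma\wedge n})]$ by induction. Together with (7), this yields

$$
\beta^nE_{\bar x}^{fg}\big[H(x_n);\,\sigma>n\big]\ge\eta/2\quad\text{for all }n.\tag{8}
$$

Define $D=H-\beta QH$ on $K$. This function is real-valued and $D\le\omega$. It is u.s.c., because $QH$ is lower semicontinuous by (A3). Along $(f,g)$, the inequality $h\le\beta Ph$ gives $D^+\le|H-h|+\beta P|H-h|$. Since $\int|H-h|\,d\mu<\infty$, it follows that

$$
I_{\bar x}^{fg}(D^++c)<\infty.\tag{9}
$$

Furthermore, every pair with $I_x^{\pi\gamma}(D^+)<\infty$ satisfies

$$
I_x^{\pi\gamma}(D)\le H(x)-\liminf_{n\to\infty}\beta^nE_x^{\pi\gamma}H(x_n).\tag{10}
$$

Indeed, if all $EH(x_n)$ are finite, the series telescopes. Otherwise $EH(x_n)<\infty=EH(x_{n+1})$ for some $n$. Then $ED(z_n)=-\infty$, and the left side of (10) is $-\infty$.

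*Step 3: statement* (ii) *fails.* Take $u=D$. By (6) and (10), $v_*\le H$. Also $TH=H$, and every member of $F$ is a maximizer of $H$. If (b) held, we would have $v_*=H$, and $f$ would be optimal. However, (8)–(10) give $J(\bar x,f,g)\le H(\bar x)-\eta/2$. This proves (ii)⇒(i).

From now on, the two additional assumptions are in force.

*Step 4: a payoff that rewards postponement.* Embed $A$ in the Hilbert cube, equipped with a metric $\varrho\le1$. Extend $f|_C$ coordinatewise to a continuous map $\varphi$ from $X$ to the cube. Put

$$
\ell(x,a)=\varrho(a,\varphi(x))-\min_{a'\in A(x)}\varrho(a',\varphi(x)).
$$

Since $x\mapsto A(x)$ is continuous and compact-valued, $\ell:K_A\to[0,1]$ is continuous. For $x\in C$, it vanishes only at $a=f(x)$. By Lemma 1, some $f_0\in F$ satisfies $\ell(x,f_0(x))=0$ for all $x$. We take

$$
u=D-\ell.
$$

As $\ell$ is bounded, $u$ and $D$ have the same admissible pairs.

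Let $\pi^n$ use $f_0$ for $n$ periods and $e$ thereafter. Put $D_k=\max\{D,-k\}+c/k$. Lemma 6, applied to the payoff $D$, gives $I_y^{e\gamma'}(D_k)\ge H(y)$ for all $y$ and $\gamma'$. We also have $H\le D_k+\beta QH$ on $K$. Conditioning on the history up to $x_n$ therefore yields $I_x^{\pi^n\gamma}(D_k)\ge H(x)$ for every $\gamma$. Since $u_k\ge D_k-\ell$,

$$
J(x,\pi^n,\gamma)\ge H(x)-\beta^n/(1-\beta).
$$

Hence $v_*\ge H$.

*Step 5: no strategy guarantees $H(\bar x)$.* Suppose that $J(\bar x,\pi,\gamma)\ge H(\bar x)$ for all $\gamma$. Let $\zeta$ be the first $t$ at which $x_t\notin C$ or $a_t\ne f(x_t)$. For $m\in\{1,2,\dots,\infty\}$, put

$$
\zeta_m=\zeta\wedge\inf\{t:P\omega(x_t)>m\},
$$

so that $\zeta_\infty=\zeta$. Let $\gamma^m$ use $g$ in periods $t<\zeta_m$ and $s$ from period $\zeta_m$ on. The opponent can do this because he observes $a_t$, and Lemma 5(i) takes care of measurability.

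Before $\zeta_m$ the players follow $(f,g)$. So the law of $z_t$ restricted to $\{t<\zeta_m\}$ is dominated by its law under $(f,g)$. Using (6) for the remaining periods, we obtain

$$
I_{\bar x}^{\pi\gamma^m}(D^++c)\le I_{\bar x}^{fg}(D^++c)+M\,E_{\bar x}^{\pi\gamma^m}\big[\beta^{\zeta_m}\omega(x_{\zeta_m});\,\zeta_m<\infty\big].\tag{11}
$$

Let $m$ be finite. Since $P\omega(x_t)\le m$ for $t<\zeta_m$, the last expectation is at most $\omega(\bar x)+m/(1-\beta)$. By (9), the pair $(\pi,\gamma^m)$ is admissible, and (10) gives

$$
H(\bar x)\le J(\bar x,\pi,\gamma^m)\le H(\bar x)-I_{\bar x}^{\pi\gamma^m}(\ell).
$$

Thus $\ell(x_t,a_t)=0$ for all $t$, almost surely under $(\pi,\gamma^m)$.

The plays under $\gamma^m$ and $\gamma^\infty$ have the same law up to and including $(x_{\zeta_m},a_{\zeta_m})$. Since $P\omega$ is finite, the events $\{t\le\zeta_m\}$ increase to $\{t\le\zeta\}$. So under $(\pi,\gamma^\infty)$ we have $\ell(x_\zeta,a_\zeta)=0$ almost surely on $\{\zeta<\infty\}$, which forces $x_\zeta\notin C$. Hence $\zeta=\sigma$ almost surely, and the state process stopped at $\sigma$ has the same law as under $(f,g)$.

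Consequently, (7) and (8) hold for $(\pi,\gamma^\infty)$ as well. By (7) and (11), this pair is admissible. By (8) and (10),

$$
J(\bar x,\pi,\gamma^\infty)\le H(\bar x)-\eta/2,
$$

a contradiction. Since $v_*(\bar x)\ge H(\bar x)$, no strategy is optimal. □

*Example 2* (A growth model) Let $X=[0,\infty)$, $A(x)=[0,x]$, $c=0$ and $x_{t+1}=(x_t-a_t)\xi_t$. Fix $r>0$ and put $\omega(x)=1+x^r$. The opponent chooses the law of $\xi_t$ from a Borel set $B\subset P([0,\infty))$ on which $m(b)=\int s^r\,b(ds)$ is finite. Then (A1)–(A4) hold, with $b_n=b$ in (A4). Consuming the whole stock is bubble-free.

Suppose that $\beta m(b_0)<1\le\beta m(b_1)$ for some $b_0,b_1\in B$. The reply $b_0$ gives (S). Under zero consumption and the reply $b_1$, the function $h(x)=x^r$ satisfies (3), so (N) fails. By Theorem 2, some payoff $u\le\omega$ admits no optimal strategy. Thus the restriction on the opponent in Corollary 1 cannot be dropped.

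*Remark 2* The implication (iii)⇒(i) is false without a bubble-free strategy. Let $X=\{0,1,\dots\}$, $\omega(x)=\beta^{-x}$ and $c=0$. Give the controller a single action, and let the opponent move the state to $x+1$ or to $0$. For $u\in\mathcal P$, the value is the infimum of the discounted payoff over admissible paths, and (a) holds. But (4) fails when the opponent always moves up.

## 5 An Application to Entropy Penalties

The conditions are easy to verify when the opponent has to pay for any growth in excess of (1).

**Lemma 7** *Suppose that $\inf_bc(x,a,b)=0$ on $K_A$ and that*

$$
\beta Q\omega\le\lambda\omega+M(1+c)\quad\text{on }K
$$

*for some $\lambda\in(0,1)$ and $M\ge0$. Then* (S) *and* (N) *hold. For $u\in\mathcal P$, a pair is admissible at $x$ if and only if $I_x^{\pi\gamma}(c)<\infty$.*

*Proof* Direct substitution shows that $w=(\omega+M/(1-\beta))/(1-\lambda)$ satisfies (S). For any pair of strategies, the numbers $y_t=\beta^tE_x^{\pi\gamma}\omega(x_t)$ satisfy

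$$
y_{t+1}\le\lambda y_t+M\beta^t\big(1+E_x^{\pi\gamma}c(z_t)\big).
$$

If $I_x^{\pi\gamma}(c)<\infty$, then $\sum_ty_t<\infty$. This proves the other two claims. □

Consider the system $x_{t+1}=\Psi(x_t,a_t,\xi_t)$, where $\xi_t$ takes values in a Borel space $S$ and $\Psi:K_A\times S\to X$ is continuous. Let $R(b)$ be the relative entropy of $b\in P(S)$ with respect to a baseline law $b_0$. The opponent chooses the conditional law of $\xi_t$ from a Borel set $B\subset\{R<\infty\}$ containing $b_0$. We take $c=R$ and

$$
u(x,a,b)=u_0(x,a)+\theta R(b),\qquad\theta>0.
$$

**Proposition 1** *Assume* (A1). *Let $\omega\ge1$ be continuous, and let $u_0:K_A\to\underline R$ be u.s.c. with $u_0\le d\omega$. Suppose that*

$$
\omega(\Psi(x,a,s))\le\alpha\omega(x)+\psi(s),\qquad\int_Se^{\kappa\psi}\,db_0<\infty,
$$

*where $\psi\ge0$ is Borel, $\kappa>0$ and $0<\alpha\beta<1$. Then* (a) *and* (b) *of Theorem* 1 *hold, and the admissible pairs are exactly those with finite expected discounted entropy.*

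*Proof* Identify $B$ with the graph of $R$ over $B$. It is then a Borel space on which $R$ is continuous, so $u\in\mathcal P$. Assumption (A2) is clear, and (A3) follows from the continuity of $\Psi$. The Donsker–Varadhan inequality (see [10]) states that

$$
\kappa\int_S\psi\,db\le R(b)+\log\int_Se^{\kappa\psi}\,db_0.
$$

It gives the drift inequality of Lemma 7 with $\lambda=\alpha\beta$. By dominated convergence, it also gives (A4) with $b_n=b$. Since $R(b_0)=0$, Lemma 7 and Theorem 1 apply. □

*Example 3* In the Hansen–Sargent model of [16, Sect. 5], $\Psi(x,a,s)=x+a+s$, $a\in[0,\hat a]$ and $b_0$ is standard Gaussian. Proposition 1 applies for every $\beta\in(0,1)$ and $\theta>0$, with

$$
\omega(x)=1+x^2,\qquad1<\alpha<1/\beta,\qquad\psi(s)=\frac{\alpha}{\alpha-1}(\hat a+|s|)^2.
$$

The opponent may now use every distortion of finite entropy, whereas [16] allows mean shifts bounded above. The positive part of the utility may grow quadratically rather than linearly.

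## 6 Games with Simultaneous Moves

Let $B(x,a)=B(x)$, and suppose that the opponent chooses $b_t$ without seeing $a_t$. The definition of $J$ is unchanged. We replace (A2) and (A4) by the following assumptions.

(B1) The mapping $x\mapsto B(x)$ is lower semicontinuous and has Borel selectors $\varphi_1,\varphi_2,\dots$ whose values are dense in each $B(x)$.

(B2) The functions $\omega\ge1$ and $Q\omega$ are finite and continuous.

For a lower semicontinuous mapping, such selectors exist if its values are $\sigma$-compact or are closed subsets of a Polish space; see the proof of Lemma 2 in [16].

For $\nu\in P(A(x))$, write $\bar p(x,\nu,b)=\int p(x,a,b)\,\nu(da)$. Subsolutions and maximizers now refer to the operator

$$
\bar Tv(x)=\sup_{\nu\in P(A(x))}\inf_{b\in B(x)}\overline{(u+\beta Qv)}(x,\nu,b).
$$

The growth conditions take the following form.

(S$'_u$) Some non-negative $w\in\underline U_\omega$ satisfies $\inf_b\overline{(u^++c+\beta Qw)}(x,\nu,b)\le w(x)$ for all $x$ and $\nu\in P(A(x))$.

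(N$'$) Condition (4) holds for all randomized stationary $f$, with $g$ ranging over the Borel selectors of $x\mapsto B(x)$.

A strategy of the opponent is $\varepsilon$-optimal if it holds the payoff to at most the value plus $\varepsilon$ where the value is finite, and to at most $-1/\varepsilon$ where it is $-\infty$. It is semi-stationary if it depends only on the initial and the current state.

**Theorem 3** *Assume* (A1), (A3), (B1) *and* (B2). *If* (N$'$) *holds and the payoff $u$ satisfies* (S$'_u$), *then the game has a value $V\in\underline U_\omega$. It satisfies $V=\bar TV$ and is the greatest subsolution. Maximizers of $V$ exist, and each is an optimal randomized stationary strategy. The opponent has an $\varepsilon$-optimal semi-stationary strategy for every $\varepsilon>0$.*

*If $c=0$, these conclusions hold for all $u\in\mathcal P$ if and only if* (S$'_\omega$) *and* (N$'$) *hold.*

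*Proof* If $p:K\to\underline R$ is u.s.c., so is $\bar p$. Indeed, when $(x_n,\nu_n,b_n)\to(x,\nu,b)$, the measures $\delta_{x_n}\otimes\nu_n\otimes\delta_{b_n}$ converge weakly. By (A1), they are carried by one compact subset of $K$, on which $p$ is bounded above. It follows that averaging also preserves continuity. Moreover, $x\mapsto P(A(x))$ is u.s.c. and compact-valued [15]. So the averaged model satisfies (A1)–(A4).

The averages $\overline{u_k}$ decrease to $\bar u$ and satisfy

$$
-k+\bar c/k\le\overline{u_k}\le\overline{u^++c}.
$$

Let $\bar T_k$ be the corresponding operators. The first paragraph of the proof of Theorem 1 gives functions $V_k=\bar T_kV_k$ in $\underline U_\omega$, each bounded below, which decrease to $V=\bar TV$.

Against a randomized stationary $f$, any strategy of the opponent gives the same laws of $(x_t,b_t)$ as the Markov strategy that uses the conditional laws of $b_t$ given $x_t$. Hence Lemmas 5(ii) and 6 remain valid, with $\overline{u_k}$ in place of $u_k$ in their proofs. Thus every maximizer of a subsolution $v$ guarantees $v$.

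For the upper bound, fix $k$ and put $L=u_k+\beta QV_k$. By (B2) and the argument of Lemma 4, $L$ is u.s.c. on $K$. It is also bounded below, so $L(x,\cdot,b)$ is bounded on $A(x)$. By upper semicontinuity, the infimum of $\bar L(x,\nu,\cdot)$ over $B(x)$ equals its infimum over the points $\varphi_i(x)$.

Fan's minimax theorem [11] applies to real functions that are concave and u.s.c. in a variable ranging over a compact convex set, and convex in the other variable. It yields

$$
V_k(x)=\inf_\rho\max_{a\in A(x)}\sum_i\rho_iL(x,a,\varphi_i(x)),
$$

where $\rho$ runs over finitely supported probability vectors. Vectors with rational entries suffice. For each of them the maximum is Borel in $x$, because it is an u.s.c. function of $x$ and finitely many actions of the opponent, composed with Borel maps.

Enumerate these vectors, and choose at $x$ the first one that comes within $\varepsilon(1-\beta)/2$ of the infimum. This defines a Borel randomized stationary strategy $g_k$. As in (5),

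$$
J(x,\pi,g_k)\le V_k(x)+\varepsilon/2\quad\text{for all }x\text{ and }\pi.
$$

Hence $V$ is the value, and the claims about subsolutions and maximizers follow. To obtain an $\varepsilon$-optimal semi-stationary strategy, use $g_k$ with the least $k$ for which $V_k(x_0)+\varepsilon/2$ is at most $V(x_0)+\varepsilon$, or at most $-1/\varepsilon$ if $V(x_0)=-\infty$.

Finally, let $c=0$. Since (S$'_\omega$) implies (S$'_u$) on $\mathcal P$, only necessity remains. Suppose that the conclusions hold on $\mathcal P$. The value for $u=\omega$ satisfies (S$'_\omega$). Since this value is finite, for every $x$ and $\pi$ some $\gamma$ has $I_x^{\pi\gamma}(\omega)<\infty$.

Suppose that (N$'$) fails for $(f,g)$, and let $h=h_\infty\not\equiv0$ be given by Lemma 3. For every $x$, the section of the Borel set

$$
\{(x,a)\in K_A:h(x)\le\beta Qh(x,a,g(x))\}
$$

has positive $f(\cdot|x)$-measure. A Borel set with this property has a Borel selector [6]. So, by Lemma 3, condition (4) also fails for $g$ and some member of $F$. Steps 2 and 3 of the proof of Theorem 2 now give a contradiction, with the strategies $\gamma$ found above in place of $s$. □
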